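# Short proofs of two positive definiteness theorems for band preconditioners in the truncated Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Lukšan, Matonoha and Vlček proved that a tridiagonal preconditioner computed from two gradient differences, with equal and sufficiently small increments, is positive definite for the least squares form of a discretized linear boundary value problem. We derive this theorem from one sum of squares identity and three scalar equations, without computing the elements of the preconditioner. The proof covers every size of the common increment and every dimension $n\ge4$, and we determine the exceptions for $n\le3$. We also shorten the proof of the same authors' block criterion for tridiagonal and pentadiagonal matrices with positive diagonal, treating all bandwidths at once.

**Keywords:**
Truncated Newton method, band preconditioners, gradient differences, positive definiteness, diagonal compensation.

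## 1 Introduction

Let $F:R^n\to R$ be a twice continuously differentiable function to be minimized, and write

$$g(x)=\nabla F(x),\qquad G(x)=\nabla^2F(x).$$

The matrix-free truncated Newton method finds its direction vector by applying conjugate gradients to the system $G(x)s=-g(x)$, with gradient differences in place of products with $G(x)$. A preconditioner for this process has to be built from gradients alone, and it has to be positive definite. Lukšan, Matonoha and Vlček [4] study two band constructions.

(P1) A band matrix is fitted to a few gradient differences.

(P2) A band is taken from a BFGS matrix and its co-diagonals are reduced. This extends the diagonal preconditioner of Nash [7].

We take as the main result of [4] its Theorem 10, which concerns (P1). It states that the fitted tridiagonal matrix is positive definite for a linear boundary value problem solved by least squares, if the increments are equal and small. The proof in [4] computes this matrix, splits it into overlapping blocks of order two and examines their determinants. We show instead that the matrix is the Hessian plus a sum of squares, after which its definiteness can be read off.

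The ingredients are known. Recovering a symmetric tridiagonal matrix from two products is a form of probing, see [3]. Moving positive off-diagonal elements to the diagonal, which adds a positive semidefinite matrix, is the diagonal compensation of Axelsson and Kolotilina [1]. Our observation is that, for the problem in question, probing performs exactly this compensation. No result of these papers is needed in the proofs.

The preconditioners are also studied in the conference paper [5] and in the later report [6], which proves positive definiteness of the tridiagonal one for many practical problems. We have seen only the abstracts of [5] and [6]. Our comparison is therefore made with the proof in [4], the only earlier proof known to us, and we claim no priority for the extensions in Theorem 2 and Corollary 1.

Section 2 defines the preconditioner and the problem. Section 3 contains the new proof and its extensions. Section 4 treats Theorems 5 and 6 of [4], which are the principal results on (P2). Section 5 compares the proofs. Exact arithmetic is assumed throughout, and $e_i$ denotes the $i$-th column of the unit matrix.

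## 2 Building the tridiagonal preconditioner

Choose increments $\delta_i>0$, $1\le i\le n$, and set

$$p_1=[\delta_1,0,\delta_3,0,\dots]^T,\qquad p_2=[0,\delta_2,0,\delta_4,\dots]^T,$$

$$y_r=g(x+p_r)-g(x),\qquad r=1,2.$$

Let $r(i)=1$ for odd $i$ and $r(i)=2$ for even $i$. The preconditioner of [4, Remark 5] is the symmetric tridiagonal matrix $T$ whose diagonal elements $\alpha_i$ and co-diagonal elements $\beta_i$ satisfy

$$
\begin{aligned}
\delta_i\alpha_i&=(y_{r(i)})_i, && 1\le i\le n,\\
\delta_{i-1}\beta_{i-1}+\delta_{i+1}\beta_i&=(y_{r(i+1)})_i, && 1\le i\le n-1,
\end{aligned}
\tag{1}
$$

where $\delta_0\beta_0=0$. These equations determine the elements uniquely, one after another. Their left-hand sides are the components $(Tp_{r(i)})_i$ and $(Tp_{r(i+1)})_i$. Hence

$$
S\text{ symmetric tridiagonal},\quad Sp_1=y_1,\quad Sp_2=y_2\qquad\Longrightarrow\qquad S=T. \tag{2}
$$

The objective function comes from the equation $u''=\varphi(u)$ on $[0,1]$, where $\varphi$ is twice continuously differentiable and the values $x_0=u(0)$, $x_{n+1}=u(1)$ are prescribed. With the mesh size $h=1/(n+1)$, it is

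$$
F(x)=\frac12\sum_{i=1}^n f_i^2(x),\qquad f_i(x)=h^2\varphi(x_i)+2x_i-x_{i-1}-x_{i+1}. \tag{3}
$$

The Jacobian matrix $J$ of $f=[f_1,\dots,f_n]^T$ is symmetric and tridiagonal. Its diagonal elements are $\psi_i=2+h^2\varphi'(x_i)$ and its co-diagonal elements are $-1$. We call $\varphi$ linear if $\varphi'$ is constant. In that case all $\psi_i$ have a common value $\psi$. This value can be any real number, so $J$ may be singular.

## 3 Preconditioners obtained from gradient differences

The following statement contains Theorem 10 of [4], where $n$ is assumed to be large.

**Theorem 1** *Let $F$ be given by (3) with a linear function $\varphi$, and let $\delta_1=\dots=\delta_n>0$. Then, at every point $x$,*

$$
v^TTv=\|Jv\|^2+\sum_{i=1}^{n-2}(v_i-v_{i+2})^2\qquad\text{for all }v\in R^n. \tag{4}
$$

*If $n\ge4$, then $T$ is positive definite.*

**Proof** Since $f$ is affine and $g=Jf$, we have $y_r=J^2p_r$. The right-hand side of (4) is the quadratic form of the symmetric matrix

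$$S=J^2+\sum_{i=1}^{n-2}z_iz_i^T,\qquad z_i=e_i-e_{i+2}.$$

The matrix $J^2$ is pentadiagonal, and its outer element $(J^2)_{i,i+2}=1$ is cancelled by the element $-1$ of $z_iz_i^T$. Thus $S$ is tridiagonal. Moreover $z_i^Tp_r=0$, so $Sp_r=y_r$. Therefore $S=T$ by (2), which proves (4).

By (4), $v^TTv\ge0$, and equality requires $v=[a,b,a,b,\dots]^T$ and $Jv=0$. For $n\ge4$, the first three equations of $Jv=0$ are then

$$\psi a=b,\qquad \psi b=2a,\qquad \psi a=2b.$$

The first and the third give $b=0$, and the second gives $a=0$. □

**Remark 1** The bound $n\ge4$ cannot be lowered. For a vector $v=[a,b,a,\dots]^T$, the system $Jv=0$ reduces to

- $\psi a=0$ if $n=1$,
- $\psi a=b$, $\psi b=a$ if $n=2$,
- $\psi a=b$, $\psi b=2a$ if $n=3$.

Hence, for $n\le3$, the matrix $T$ of Theorem 1 is positive definite if and only if $\psi^2\ne n-1$. For example, $n=3$ and $\psi=\sqrt2$ give

$$T=\begin{bmatrix}4&-2\sqrt2&0\\-2\sqrt2&4&-2\sqrt2\\0&-2\sqrt2&4\end{bmatrix},\qquad T\begin{bmatrix}1\\ \sqrt2\\ 1\end{bmatrix}=0.$$

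The main theorem is now proved. The same argument also applies to two situations discussed in [4] without a proof of definiteness. These are unequal increments, which performed better in the experiments reported there, and nonlinear functions $\varphi$.

**Theorem 2** *Let $F$ be any twice continuously differentiable function whose Hessian matrix $G=G(x)$ is pentadiagonal, and put $\gamma_i=G_{i,i+2}$. Let $\delta_i=\varepsilon\bar\delta_i$ with fixed numbers $\bar\delta_i>0$. Then, as $\varepsilon\to0+$, the matrix $T$ tends to*

$$
T_0=G+\sum_{i=1}^{n-2}\frac{\gamma_i}{\bar\delta_i\bar\delta_{i+2}}\,z_iz_i^T,\qquad z_i=\bar\delta_{i+2}e_i-\bar\delta_ie_{i+2}. \tag{5}
$$

*In particular, if $G$ is positive definite and all $\gamma_i$ are nonnegative, then $T$ is positive definite for all sufficiently small $\varepsilon>0$.*

**Proof** Put $\bar p_r=p_r/\varepsilon$ and divide (1) by $\varepsilon$. The coefficients of this nonsingular system no longer depend on $\varepsilon$, while $y_r/\varepsilon\to G\bar p_r$. Thus $T$ tends to the matrix defined by (1) with $\bar\delta_i$ and $G\bar p_r$ in place of $\delta_i$ and $y_r$.

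The $i$-th term of the sum in (5) cancels the element $\gamma_i$ of $G$, so $T_0$ is tridiagonal. Since $z_i^T\bar p_r=0$, we have $T_0\bar p_r=G\bar p_r$, and (2) identifies the limit as $T_0$.

Under the additional assumptions, (5) shows that $T_0$ is positive definite. So is every symmetric matrix close enough to it. □

**Corollary 1** *Let $F$ be given by (3), with $\varphi$ not necessarily linear, and let $\delta_i=\varepsilon\bar\delta_i$ with fixed $\bar\delta_i>0$. Suppose that one of the following conditions holds at a point $x^*$.*

*(1) The matrix $G(x^*)$ is positive definite.*

*(2) We have $f(x^*)=0$, $n\ge4$, $\psi_3\ne2\psi_1$, and all $\bar\delta_i$ are equal.*

*Then, at every point of some neighborhood of $x^*$, the matrix $T$ is positive definite for all sufficiently small $\varepsilon>0$.*

**Proof** The matrix $G=J^2+\mathrm{diag}\big(h^2f_i(x)\varphi''(x_i)\big)$ is pentadiagonal with $\gamma_i=1$, so Theorem 2 applies. As $T_0$ depends continuously on $x$, it suffices to show that it is positive definite at $x^*$.

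In the first case this follows directly from (5). In the second case $v^TT_0v$ is the right-hand side of (4). If it vanishes, then $v=[a,b,a,b,\dots]^T$, $\psi_1a=b$ and $\psi_3a=2b$. Hence $(\psi_3-2\psi_1)a=0$, so $a=b=0$. □

**Remark 2** The condition $\psi_3\ne2\psi_1$ holds whenever $h^2|\varphi'(x_i^*)|<2/3$ for $i=1,3$, because then $\psi_3<8/3<2\psi_1$.

## 4 Preconditioners obtained by reducing co-diagonals

We turn to construction (P2). Theorems 5 and 6 of [4] are the cases $k=2$ and $k=3$ of the next theorem, and the general case is indicated there without a detailed proof.

As in [4], we write the quadratic form as a sum over overlapping blocks. We let the blocks run past both ends of the index range, as Cai, Zhang and Zhou do for tapered covariance matrices [2, Lemma 1]. Separate boundary terms are then unnecessary, and a single block gives strict positivity.

**Theorem 3** *Let $1\le k\le n$, and let $C$ be a symmetric matrix of order $n$ with positive diagonal elements and with $C_{ij}=0$ for $|i-j|\ge k$. Define*

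$$A_{ij}=\frac{k}{k-|i-j|}\,C_{ij}\quad\text{if }|i-j|<k,\qquad A_{ij}=0\quad\text{otherwise}.$$

*If every principal submatrix of $A$ on $k$ consecutive indices is positive semidefinite, then $C$ is positive definite.*

**Proof** Let $v\ne0$. For $1\le m\le n+k-1$, form $w_m\in R^n$ by keeping the components $v_i$ with $m-k<i\le m$ and setting the others to zero. Two indices with $|i-j|<k$ are both kept for exactly $k-|i-j|$ values of $m$, so

$$k\,v^TCv=\sum_{m=1}^{n+k-1}w_m^TAw_m.$$

Every term is nonnegative by the assumption. If $v_m$ is the first nonzero component of $v$, then $w_m=v_me_m$, and the $m$-th term equals $C_{mm}v_m^2>0$. □

**Corollary 2** *Let $B$ be a symmetric positive definite matrix of order $n$, and let $1\le k\le n$. Then the band matrix with elements $C_{ij}=\max(0,\,1-|i-j|/k)\,B_{ij}$ is positive definite.*

**Proof** The diagonal of $C$ is that of $B$, and the submatrices in Theorem 3 are principal submatrices of $B$. □

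**Remark 3** For $k=2$ and $k=3$, this gives Corollaries 1 and 2 of [4]. The multipliers are the Bartlett weights, whose use for preserving semidefiniteness is familiar in statistics, see [8].

**Remark 4** The index ranges printed in Theorems 5 and 6 of [4] omit the last block. We read this as a misprint. The proofs there use that block, and without it the element $C_{n-1,n}$ would be unrestricted.

## 5 Notes on the comparison of proofs

The proof of Theorem 10 in [4] has five steps.

(1) The elements of the Hessian matrix and of $T$ are computed, with separate expressions in the first two and the last two rows of $T$.

(2) The quadratic form is split into blocks of order two, and a unit is transferred between neighboring blocks at each end.

(3) Two kinds of block determinants, which are polynomials of degree four, are factored to show that they are nonnegative.

(4) The cases $\psi^2=2$ and $\psi^2\ne2$ are distinguished. Definiteness is then drawn from Remark 2 of [4], a variant of a criterion proved there by induction.

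(5) A continuity argument accounts for the error of the differences.

In Theorem 1, identity (4) replaces the first three steps, and the only elements evaluated in deriving it are $(J^2)_{i,i+2}=1$. Three linear equations in two unknowns replace the fourth step. The fifth is not needed, because gradient differences of a quadratic function are exact. The proof is also independent of the block criterion of Section 4.

The identity gives more than definiteness. It shows that $T-G$ is positive semidefinite, where $G=J^2$. Under the assumptions of Theorem 1 with $n\ge4$, all eigenvalues of the preconditioned matrix $T^{-1}G$ therefore lie in $[0,1]$.

For Theorem 3 the gain is smaller, since the decomposition is the one used in [4]. One count replaces the separate expansions for each bandwidth, and the choice of the first nonzero component replaces the induction.
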